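# UNIFORM CONSISTENCY OF A SEQUENTIAL DENSITY ESTIMATE AND THE ARITHMETIC OF ITS BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Yamato [14] proved the uniform consistency of a sequential kernel estimate under a monotonicity condition on the Fourier transform of the kernel. We determine exactly the bandwidth sequences for which this condition can be removed. The answer depends on arithmetic relations among the reciprocals of the bandwidths, and not only on their size.

Let $X_1,X_2,\dots$ be independent random vectors in $R^m$ with density $f$. Throughout, $\{h_n\}$ is a nonincreasing positive sequence tending to zero. Parzen's estimate [11] and the sequential estimate of Wolverton and Wagner [13] and Yamato [14] are

$$\tilde f_n(x)=\frac1{nh_n^m}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big),\qquad \hat f_n(x)=\hat f_n(x;K)=\frac1n\sum_{j=1}^n\frac1{h_j^m}K\Big(\frac{x-X_j}{h_j}\Big).\tag{1.1}$$

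We denote by $\mathcal W$ the class of real continuous integrable kernels with $\int K=1$ whose Fourier transform $k(u)=\int e^{iu'y}K(y)\,dy$ is integrable. A sample mode $\theta_n$ is any point where $\hat f_n$ attains its maximum.

Suppose that $f$ is uniformly continuous and $nh_n^{2m}\to\infty$. For $m=1$, Parzen showed that $\tilde f_n$ is uniformly consistent if $K\in\mathcal W$ is even and

$$\lim_{\|y\|\to\infty}\|y\|^mK(y)=0.\tag{1.2}$$

Theorem 4 of [14] gives the uniform consistency of $\hat f_n$, and the consistency of $\theta_n$ for a unique mode, if $K\in\mathcal W$ and $k$ is monotone on each side of zero in each argument. (The limit in its condition (4.1) is printed as $0$, but the proof uses $\infty$.)

Almost sure results for $\hat f_n$ were obtained by Davies [4] and Deheuvels [5], and for Hölder continuous kernels by Mokkadem, Pelletier and Thiam [10]. For $\tilde f_n$, bandwidth conditions of the order $\log n/n$ are known under Riemann integrability or entropy conditions on the kernel; see Bertrand-Retali [2] and Einmahl and Mason [6]. As far as we know, the earlier results on $\hat f_n$ all restrict the kernel further than $K\in\mathcal W$, and none involves the arithmetic of the bandwidths.

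Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric random signs, independent of the observations, and put

$$\Gamma_n=E\sup_{t\in R}\Big|\frac1n\sum_{j=1}^n\frac{\varepsilon_j}{h_j^m}\,e^{it/h_j}\Big|.\tag{1.3}$$

In sections 2 and 3 we prove that **$\hat f_n$ is uniformly consistent for all $K\in\mathcal W$ and all uniformly continuous $f$ if and only if $\{\Gamma_n\}$ is bounded.** When $nh_n^m\ge\log n$ for large $n$, the same criterion governs the sample mode.

In section 4 we apply the criterion to the examples of [14]. For $m=1$ and $h_n=1/\log(n+1)$ it holds, with no margin, by a theorem of Halász on random Dirichlet polynomials. For $h_n=n^{-a}$ with rational $a\in(0,1)$ it fails. For $a<1/(2m)$ it holds again once $1/h_n$ is rounded up to an integer.

In section 5 we show that for these rational powers the failure occurs even among even probability densities $K\in\mathcal W$. One such kernel is smooth, satisfies (1.2), and gives $\sup_x\hat f_n(x)\to\infty$ almost surely for every $f$. Another has compact support and makes the uniform error tend to zero, if at all, more slowly than a prescribed sequence, for every Lipschitz $f$. In section 6 we show that the stochastic error of Parzen's estimate keeps its usual rate with the latter kernel.

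Our kernels oscillate rapidly, and the negative results do not concern the kernels in common use. We have not found the exact criterion for the subclass of nonnegative kernels. We also leave undecided at most countably many irrational exponents $a$, and Yamato's example $h_n=(\log n)^{-1/m}$ for $m\ge2$.

Lemma 1 adapts the Fourier argument of [11] and [14]. Lemma 3 is the classical nested interval argument for lacunary series. The theorems of Kronecker and Besicovitch were combined by Bergelson, Boshernitzan and Bourgain [1] to make ergodic averages along $n^a$ diverge, and section 5 uses that idea.

## 2. Uniform consistency.

**THEOREM 1.** *Suppose that $\{\Gamma_n\}$ is bounded, $K\in\mathcal W$ and $f$ is uniformly continuous. Then $\sup_x|\hat f_n(x)-f(x)|\to0$ almost surely. If $f$ has a unique mode $\theta$, then $\theta_n\to\theta$ almost surely.*

For a real continuous integrable function $K$ we write

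$$\|K\|_A=(2\pi)^{-m}\int|k(u)|\,du,\qquad D_n(K)=\sup_x|\hat f_n(x;K)-E\hat f_n(x;K)|.$$

The norm $\|\cdot\|_A$ dominates the supremum norm and is invariant under dilations. It is not increased on multiplying by a trigonometric polynomial whose coefficients have moduli summing to one. If $\|K\|_A<\infty$, then $K$ can be approximated in this norm by real $C^\infty$ functions of compact support.

We use the contraction principle ([8], Theorem 4.4, applied to real and imaginary parts). For vectors $v_j$ of a complex normed space and $|c_j|\le1$, it gives

$$E\Big\|\sum c_j\varepsilon_jv_j\Big\|\le2E\Big\|\sum\varepsilon_jv_j\Big\|.\tag{2.1}$$

**LEMMA 1.** $ED_n(K)\le4\|K\|_A\Gamma_n$.

PROOF. Symmetrization and Fourier inversion give

$$ED_n(K)\le\frac2{(2\pi)^m}\int|k(u)|\,E\sup_x\Big|\frac1n\sum_{j=1}^n e^{iu'X_j/h_j}\,\frac{\varepsilon_j}{h_j^m}\,e^{-iu'x/h_j}\Big|\,du.$$

Fix $u$ and the observations, put $t=-u'x$, and apply (2.1) with $c_j=e^{iu'X_j/h_j}$. ∎

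The next lemma is of a standard type. The parameters $\omega_j$ and $c_j$ are needed only in section 6.

**LEMMA 2.** *Let $f$ be bounded, let $\chi\not\equiv0$ be a real Lipschitz function of compact support, and let $n\ge3$ and $nh_n^m\ge\log n$. For $j\le n$ let $g_j\in[h_n,h_1]$, let $\omega_j\in[0,1/h_n]$, and let $c_j$ be a measurable complex function with $|c_j|\le1$. Put*

$$Z_j(x,t)=g_j^{-m}e^{-i\omega_jt}c_j(X_j)\,\chi\big((x-X_j)/g_j\big).$$

*Then, with $C$ depending only on $\chi$, $\sup f$, $m$ and $h_1$,*

$$E\sup_{x\in R^m,\ 0\le t\le2\pi}\Big|\frac1n\sum_{j=1}^n\{Z_j(x,t)-EZ_j(x,t)\}\Big|\le C\Big(\frac{\log n}{nh_n^m}\Big)^{1/2}.\tag{2.2}$$

PROOF. Let $Y(z)$, $z=(x,t)$, be the real or the imaginary part of the centred average. Since $h_n^{-m}\le n$, its Lipschitz constant is at most $Cn^2$. We may therefore restrict $z$ to a lattice of mesh $n^{-3}$, at a cost $C/n$.

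The summands of $Y(z)$ are bounded by $b=2\sup|\chi|/(nh_n^m)$, and its variance satisfies $v(z)\le C/(nh_n^m)$. Each $Z_j$ is nonzero at no more than $Cn^{3(m+1)}$ lattice points, so $\sum_zv(z)\le Cn^{3m+4}$.

Take $s=(nh_n^m\log n)^{1/2}/(2\sup|\chi|)$. Then $sb\le1$ and $s^2v(z)\le C\log n$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$E\cosh sY(z)-1\le e^{s^2v(z)}-1\le n^Cv(z).$$

Summing over the lattice, we obtain $E\cosh(s\sup_z|Y(z)|)\le n^{C'}$. By Jensen's inequality, $E\sup_z|Y(z)|\le C''(\log n)/s$, which is (2.2). ∎

PROOF OF THEOREM 1. Taking $t=0$ in (1.3) and using Khintchine's inequality, we have

$$\Gamma_{2n}\ge\frac1{4n}\Big(\sum_{j=1}^{2n}h_j^{-2m}\Big)^{1/2}\ge\frac1{4n^{1/2}h_n^m}.\tag{2.3}$$

Hence $1/(nh_n^m)=O(n^{-1/2})$. A uniformly continuous density is bounded, so Lemma 2 gives $ED_n(K')\to0$ for each smooth $K'$ of compact support. By Lemma 1,

$$\limsup_nED_n(K)\le4\|K-K'\|_A\sup_n\Gamma_n.$$

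The right side can be made arbitrarily small, so $ED_n(K)\to0$.

We next use Theorem 1.1 of Klein and Rio [7]. Let $D$ be the supremum of countably many sums $\sum_js_j(X_j)$, with centred terms bounded by $b$, each sum having variance at most $V$. Then

$$\Pr(D\ge ED+\eta)\le\exp\{-\eta^2/(2V+4bED+3b\eta)\}.$$

For $D=D_n(K)$ we may take $b=2\sup|K|/(nh_n^m)$ and $V=\sup f\int K^2/(nh_n^m)$. Both are $O(n^{-1/2})$, so the Borel–Cantelli lemma gives $D_n(K)\to0$ almost surely.

If $\omega_f$ is the modulus of continuity of $f$, then

$$\sup_x|E\hat f_n(x)-f(x)|\le\frac1n\sum_{j=1}^n\int|K(y)|\,\omega_f(h_j\|y\|)\,dy\to0.$$

This proves the first assertion. The second follows because $0\le f(\theta)-f(\theta_n)\le2\sup|\hat f_n-f|$ and $f$ is continuous and vanishes at infinity. ∎

## 3. Necessity of the criterion and divergence of a sample mode.

**THEOREM 2.** *Suppose that $\{\Gamma_n\}$ is unbounded, and let $f$ be any density. Then there are an even $C^\infty$ kernel $K\in\mathcal W$ with $\int e^{\|y\|}|K(y)|\,dy<\infty$ and integers $n_1<n_2<\cdots$ such that*

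$$\sup_x\hat f_{n_\nu}(x)\to\infty\quad\text{almost surely.}\tag{3.1}$$

*If in addition $f$ is bounded and $nh_n^m\ge\log n$ for large $n$, they can be chosen so that also, for every choice of sample modes,*

$$\|\theta_{n_\nu}\|\to\infty\quad\text{almost surely.}\tag{3.2}$$

Theorems 1 and 2 together give the criterion.

**COROLLARY 1.** *Fix a uniformly continuous density $f$. The following are equivalent:*

(a) *$\{\Gamma_n\}$ is bounded;*

(b) *$\sup|\hat f_n-f|\to0$ almost surely for every $K\in\mathcal W$;*

(c) *$\sup|\hat f_n-f|\to0$ in probability for every $K\in\mathcal W$.*

*If $f$ has a unique mode $\theta$ and $nh_n^m\ge\log n$ for large $n$, they are also equivalent to*

(d) *$\theta_n\to\theta$ in probability for every $K\in\mathcal W$.*

The construction must turn the bound of Lemma 1 into a peak of $\hat f_n$ while keeping $K$ integrable. We average many widely separated frequencies. The average is small in mean, yet a single point $x$ can make all its terms nearly maximal at once.

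Write $\gamma(t)=(e^{it/h_1},\dots,e^{it/h_n})$, with the maximum norm, and let $\mathbf e=(1,0,\dots,0)$. First coordinates are denoted by $y_1$, $x_1$ and $X_{j1}$.

**LEMMA 3.** *Given $n$, $\delta>0$ and $d>0$, there is $\lambda_0$ with the following property. For all $\lambda\ge\lambda_0$, all $M$ and all real $\tau_1,\dots,\tau_M$, each closed interval of length $d$ contains a point $s$ with*

$$|\gamma(\lambda^ls)-\gamma(\tau_l)|\le2\delta\qquad(l=1,\dots,M).$$

PROOF. The set $\gamma(R)$ is totally bounded, so $\gamma([-T,T])$ is $\delta$-dense in it for some $T$. Since $|\gamma(t)-\gamma(\tau)|$ depends only on $t-\tau$, the same holds for every closed interval of length $2T$.

Put $\kappa=\delta h_n$. For any $\tau$, every closed interval of length $2T+\kappa$ then contains one of length $\kappa$ on which $|\gamma-\gamma(\tau)|\le2\delta$.

Take $\lambda_0=(2T+\kappa)/\min(d,\kappa)$. Starting from the given interval $I_0$, we choose $I_l\subset I_{l-1}$ of length $\kappa\lambda^{-l}$ on which the $l$-th inequality holds. This is possible because $\lambda^lI_{l-1}$ has length at least $2T+\kappa$. Any $s\in I_M$ will do. ∎

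**LEMMA 4.** *Let a density $f$, an integer $n$, a number $\eta>0$, an integrable function $w\ge0$ on $R^m$ and a closed interval $I$ of length one be given. There is a polynomial $Q(y)=M^{-1}\sum_{l=1}^M\cos(\lambda^ly_1)$ such that*

$$\int w|Q|\le\eta,\qquad\Pr\Big\{\max_{s\in I}\hat f_n(s\mathbf e;Q)\ge\Gamma_n/10\Big\}\ge1-\eta.\tag{3.3}$$

PROOF. For $\zeta$ in the torus $\{|\zeta_1|=\dots=|\zeta_n|=1\}$, put

$$p_\zeta(t)=\frac1n\sum_{j=1}^n\zeta_jh_j^{-m}e^{it/h_j},\qquad S(\zeta)=\sup_t\operatorname{Re}p_\zeta(t).$$

The function $S$ is continuous. It is nonnegative because $p_\zeta$ has mean value zero in $t$. Hence

$$\sup|p_\zeta|\le S(\zeta)+S(-\zeta)+S(i\zeta)+S(-i\zeta).$$

Let $\xi$ be uniform on the torus. By (2.1), $\Gamma_n\le2E\sup|p_\xi|\le8ES(\xi)$. By the law of large numbers we can choose $M$ so that, for independent copies $\xi^{(l)}$ of $\xi$,

$$\Pr\Big\{\frac1M\sum_{l=1}^MS(\xi^{(l)})>\frac{\Gamma_n}9\Big\}>1-\eta,\qquad\text{and also}\qquad\frac{\int w}{\sqrt{2M}}<\eta.\tag{3.4}$$

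By the Riemann–Lebesgue lemma, $\int wQ^2\to(2M)^{-1}\int w$ as $\lambda\to\infty$. Schwarz's inequality then gives the first part of (3.3) for large $\lambda$.

Put $\zeta_j^{(l)}=\exp(-i\lambda^lX_{j1}/h_j)$, so that

$$\hat f_n(s\mathbf e;Q)=\frac1M\sum_{l=1}^M\operatorname{Re}p_{\zeta^{(l)}}(\lambda^ls).\tag{3.5}$$

Let $\varphi$ be the characteristic function of $X_{11}$. For integers $q_{jl}$, not all zero,

$$E\prod_{j,l}(\zeta_j^{(l)})^{q_{jl}}=\prod_j\varphi\Big(-h_j^{-1}\sum_lq_{jl}\lambda^l\Big)\to0\qquad(\lambda\to\infty).$$

Thus $(\zeta^{(l)})_{l\le M}$ converges in law to $(\xi^{(l)})_{l\le M}$. By (3.4), for large $\lambda$ we have $M^{-1}\sum_lS(\zeta^{(l)})>\Gamma_n/9$ with probability greater than $1-\eta$.

Take $\delta=h_n^m\Gamma_n/300$, and choose $\tau_l$ with $\operatorname{Re}p_{\zeta^{(l)}}(\tau_l)\ge S(\zeta^{(l)})-\delta h_n^{-m}$. The number $\lambda_0$ of Lemma 3 does not depend on the $\tau_l$. For $\lambda\ge\lambda_0$, that lemma gives $s\in I$ at which (3.5) is at least $M^{-1}\sum_lS(\zeta^{(l)})-\Gamma_n/100$. Since $1/9-1/100>1/10$, the second part of (3.3) follows. ∎

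From now on $K_0$ is a fixed even $C^\infty$ probability density supported in the unit ball. We also fix an even $C^\infty$ function $\psi$ with $0\le\psi\le1$, equal to $1$ for $\|y\|\le1$ and to $0$ for $\|y\|\ge2$.

PROOF OF THEOREM 2. We construct smooth functions $K_\nu$ vanishing for $\|y\|\ge2R_\nu'$, starting from $K_0$, $R_0'=1$ and $n_0=0$. Suppose that stage $\nu-1$ is complete.

Choose $B_\nu\ge\nu$. Under the additional assumptions, Lemma 2 and Markov's inequality allow us to take $B_\nu$ so large that

$$\Pr\Big\{\sup_x|\hat f_n(x;K_{\nu-1})|>B_\nu\Big\}\le2^{-\nu}\tag{3.6}$$

for all large $n$. Choose $n=n_\nu>n_{\nu-1}$ with $2^{-\nu}\Gamma_n/10>B_\nu$, and satisfying (3.6) if those assumptions hold. Choose $\rho>0$ with $\Pr(\max_{j\le n}\|X_j\|>\rho)\le2^{-\nu}$, and put

$$R_\nu=2R'_{\nu-1}+\frac{\nu+\rho}{h_n},\qquad L=\rho+2R_\nu h_1,\qquad R_\nu'=\frac{L+1+\rho}{h_n}\ge2R_\nu.$$

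Let $\phi_\nu(y)=\psi(y/R_\nu')-\psi(y/R_\nu)$, which is nonnegative. Take $Q_\nu$ from Lemma 4 with $w=e^{\|y\|}\phi_\nu$, $\eta=2^{-\nu}$ and $I=[L,L+1]$. Set

$$K_\nu=K_{\nu-1}+2^{-\nu}\phi_\nu Q_\nu.$$

The limit $K_\infty$ is a locally finite sum, so it is smooth and even. We have $\|\phi_\nu Q_\nu\|_A\le2\|\psi\|_A$ and $\int e^{\|y\|}\phi_\nu|Q_\nu|\le2^{-\nu}$. Hence $|\int K_\infty-1|\le1/3$, and $K=K_\infty/\int K_\infty$ belongs to $\mathcal W$ and has the stated exponential moment. By construction,

$$K_\infty=K_{\nu-1}\ \text{ for }\|y\|\le R_\nu,\qquad K_\infty=2^{-\nu}Q_\nu\ \text{ for }2R_\nu\le\|y\|\le R_\nu'.\tag{3.7}$$

By the Borel–Cantelli lemma, almost surely the exceptional events of stage $\nu$ occur for only finitely many $\nu$. Consider a stage at which none occurs, and let $n=n_\nu$.

For $s\in[L,L+1]$ and $j\le n$, the vector $(s\mathbf e-X_j)/h_j$ lies in the annulus of (3.7). Therefore

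$$\sup_x\hat f_n(x;K_\infty)\ge2^{-\nu}\Gamma_n/10>B_\nu\ge\nu,$$

which proves (3.1).

For $\|x\|\le\nu$, all the vectors $(x-X_j)/h_j$ lie in the ball of (3.7). Under the additional assumptions, (3.6) gives $\hat f_n(x;K_\infty)\le B_\nu$ at these points. Every sample mode thus satisfies $\|\theta_n\|>\nu$, which proves (3.2). ∎

## 4. Examples of bandwidth sequences.

We consider the following condition.

(I) *There is a set $J$ of positive integers, of positive lower density, such that the numbers $1/h_j$, $j\in J$, are linearly independent over the rationals.*

**THEOREM 3.**

(a) *If $\{\Gamma_n\}$ is bounded, then $\liminf nh_n^{2m}>0$. The converse holds if every $h_n$ is an integral power of $2$.*

(b) *If every $1/h_n$ is an integer, then $\Gamma_n\le C\{\log(2/h_n)/(nh_n^{2m})\}^{1/2}$.*

(c) *If $h_n=1/\log(n+1)$, then $\Gamma_n$ is of exact order $(\log n)^{m-1}$. It is bounded if and only if $m=1$.*

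(d) *Condition* (I) *implies $\Gamma_n\to\infty$. It holds for $h_n=cn^{-a}$, $c>0$, for every rational $a\in(0,1)$. For all $a>0$ outside a countable set, it holds both for $h_n=cn^{-a}$ and for $h_n=c\{\log(n+1)\}^{-a}$.*

PROOF. (a) The first assertion follows from (2.3). For the converse, group the terms of (1.3) by the value $2^{-l}$ of $h_j$. The modulus of each group does not depend on $t$, and its expectation is at most $2^{lm}n^{-1/2}$. Summing over $2^l\le1/h_n$ gives $\Gamma_n\le2n^{-1/2}h_n^{-m}$.

(b) This is the argument of Salem and Zygmund [12]. The sum in (1.3) is a trigonometric polynomial of degree $N=1/h_n$. By Bernstein's inequality, its supremum is at most twice its maximum over $\lceil4\pi N\rceil$ equally spaced points of a period. At each point its real and imaginary parts are subgaussian with variance parameter at most $1/(nh_n^{2m})$. The bound for the expected maximum of subgaussian variables gives the assertion.

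For (c) and (d), let $J$ be any set for which the $1/h_j$, $j\in J$, are linearly independent. By Jensen's inequality, deleting the terms $j\notin J$ does not increase (1.3). By Kronecker's theorem, the phases of the remaining terms can be aligned to any accuracy. Hence

$$\Gamma_n\ge\frac1n\sum_{j\in J,\ j\le n}h_j^{-m}.\tag{4.1}$$

(c) Halász's theorem (see Lifshits and Weber [9], formula (1.3)) states that

$$E\sup_t\Big|\sum_{j=2}^N\varepsilon_jj^{it}\Big|\le CN/\log N.$$

Together with (2.1), it gives $\Gamma_n\le C'\{\log(n+1)\}^{m-1}$. For the lower bound, apply (4.1) to the indices $j$ for which $j+1$ is prime. The interval $[n^{1/2},n]$ contains at least a constant multiple of $n/\log n$ primes, and each contributes at least $(\tfrac12\log n)^m$ to the sum.

(d) Under (I), the right side of (4.1) tends to infinity because $h_j\to0$.

Besicovitch [3] proved that, for distinct primes $p_1,\dots,p_r$, the numbers $\prod p_l^{e_l/q}$ with integers $0\le e_l<q$ are linearly independent over the rationals. For $a=p/q\in(0,1)$, the numbers $j^a$ with squarefree $j$ are distinct numbers of this form. The squarefree integers have density $6/\pi^2$, so (I) holds.

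Finally, for distinct positive $b_j$, a nontrivial finite relation $\sum q_jb_j^a=0$ has only finitely many real solutions $a$. There are countably many such relations with rational coefficients. Taking $b_j=j$ and $b_j=\log(j+1)$ proves the last assertion. ∎

**COROLLARY 2.** *Let $\{g_n\}$ be a nonincreasing positive sequence tending to zero, with $ng_n^{2m}\ge\log n$ for large $n$. There are two bandwidth sequences, both asymptotic to $\{g_n\}$, of which one satisfies the criterion of Corollary 1 and the other does not.*

PROOF. The sequence $h_n=1/\lceil1/g_n\rceil$ satisfies it, by Theorem 3(b). For the other, choose $1/h_n$ successively in the interval $(g_n^{-1}+1-2^{1-n},\,g_n^{-1}+1-2^{-n})$, outside the rational span of its predecessors. Then $\{h_n\}$ decreases and (I) holds. ∎

Thus no condition on the order of magnitude of $h_n$ can replace Yamato's condition on $k$.

## 5. Nonnegative kernels.

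The kernel of Theorem 2 may change sign and depends on $f$. Under (I) we can do better.

**THEOREM 4.** *Suppose that* (I) *holds.*

(a) *For any positive sequence $\delta_n\to0$, there is an even probability density $K\in\mathcal W$, supported in the unit ball, such that for every Lipschitz density $f$*

$$\delta_n^{-1}\sup_x|\hat f_n(x)-f(x)|\to\infty\quad\text{almost surely.}$$

(b) *There is an even $C^\infty$ probability density $K\in\mathcal W$, satisfying* (1.2) *and $\int e^{\|y\|}K(y)\,dy<\infty$, such that for every density $f$*

$$\sup_x\hat f_n(x)\to\infty\quad\text{almost surely.}$$

(c) *In both assertions of Theorem 2, the kernel can be taken to be a probability density.*

**LEMMA 5.** *Suppose that* (I) *holds. Let $N$, $\eta>0$, $d>0$ and an integrable $w\ge0$ be given. There is a polynomial $Q(y)=\{(1+\cos\lambda y_1)/2\}^q$ with $\int wQ\le\eta$ and the following property. For any points $x,X_1,\dots,X_N$ there is $x^*=x+s\mathbf e$, $0\le s\le d$, such that*

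$$Q\big((x^*-X_j)/h_j\big)\ge1/2\qquad(j\in J,\ j\le N).\tag{5.1}$$

PROOF. As $\lambda\to\infty$, we have $\int wQ\to4^{-q}\binom{2q}q\int w$. Choose $q\ge1$ so that this limit is less than $\eta$, and put $\delta=1/(3q)$. Take $\lambda$ so large that $\int wQ\le\eta$ and Lemma 3 applies with $n=N$.

Let $z_j=e^{i\lambda(x_1-X_{j1})/h_j}$. By Kronecker's theorem there is $\tau$ with $|z_je^{i\tau/h_j}-1|\le\delta$ for all $j\in J$, $j\le N$. Lemma 3 with $M=1$ gives $s\in[0,d]$ with $|z_je^{i\lambda s/h_j}-1|\le3\delta$ for these $j$. The left side of (5.1) is then at least $(1-3\delta/2)^q\ge1/2$. ∎

This $Q$ is even, satisfies $0\le Q\le1$, and has nonnegative exponential coefficients with sum one.

PROOF OF THEOREM 4. Let $\beta$ be the lower density of $J$. Given $f$, choose $\rho$ with $\Pr(\|X_1\|\le\rho)\ge1/2$. By the strong law, almost surely for all large $n$,

$$\#\{j\in J:\ j\le n,\ \|X_j\|\le\rho\}\ge\beta n/3.\tag{5.2}$$

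For a function $\phi\ge0$ we put

$$W_n(x;\phi)=\frac1n\sum_{j\in J,\ j\le n}h_j^{-m}\phi\big((x-X_j)/h_j\big).$$

(a) Choose $N_1<N_2<\cdots$ with $\delta_n\le4^{-\nu}$ for $n\ge N_\nu$. The kernel will be

$$K=K_0\Big(c+\sum_{\nu\ge1}2^{-\nu}Q_\nu\Big).$$

Suppose that $Q_1,\dots,Q_{\nu-1}$ have been chosen, and put $U_\nu=K_0(c+\sum_{\mu<\nu}2^{-\mu}Q_\mu)$. Choose $d_\nu\le4^{-\nu}$ so small that $\hat f_n(\cdot\,;U_\nu)$ and $W_n(\cdot\,;K_0)$ vary by at most $4^{-\nu}$ over a distance $d_\nu$. We require this for all $n<N_{\nu+1}$, all observations and all $c\in[0,1]$, which is possible because the Lipschitz constants are uniformly bounded.

Take $Q_\nu$ from Lemma 5 with $N=N_{\nu+1}$, $w=K_0$, $\eta=2^{-\nu}$ and $d=d_\nu$. Finally fix $c\in[2/3,1]$ so that $\int K=1$. The series converges in $\|\cdot\|_A$, so $K\in\mathcal W$.

Let $N_\nu\le n<N_{\nu+1}$, let $\Delta_n=\sup|\hat f_n-f|$, and let $\ell$ be the Lipschitz constant of $f$. For each $x$, the point $x^*$ of Lemma 5 satisfies both

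$$\hat f_n(x^*)\ge\hat f_n(x;U_\nu)+2^{-\nu-1}W_n(x;K_0)-2\cdot4^{-\nu}$$

and

$$\hat f_n(x^*)\le\hat f_n(x)+2\Delta_n+\ell\,4^{-\nu}.$$

Consequently, for every $x$,

$$2^{-\nu-1}W_n(x;K_0)\le\hat f_n(x;K-U_\nu)+2\Delta_n+(\ell+2)4^{-\nu}.\tag{5.3}$$

We integrate (5.3) over the ball $B=\{\|x\|\le\rho+h_1\}$. By (5.2), $\int_BW_n(x;K_0)\,dx\ge\beta/3$. The first term on the right is nonnegative, with total integral at most $\sum_{\mu\ge\nu}4^{-\mu}$. Hence

$$2|B|\,\Delta_n\ge2^{-\nu}\beta/6-C4^{-\nu}.$$

Since $\delta_n\le4^{-\nu}$, it follows that $\Delta_n/\delta_n\to\infty$.

(b) Let $\sigma(y)=\psi(y/2)-\psi(y)$. This function is nonnegative, has positive integral, and vanishes outside $1\le\|y\|\le4$. Divide the positive integers into consecutive finite blocks $I_\nu$ with $\sum_{l\in I_\nu}1/l\ge\nu$, and put

$$\phi_\nu(y)=\sum_{l\in I_\nu}l^{-1}2^{-lm}\sigma(2^{-l}y).$$

Then

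$$\int\phi_\nu\ge\nu\int\sigma,\qquad\sum_\nu\|\phi_\nu\|_A<\infty,\qquad\|y\|^m\sum_\nu\phi_\nu(y)=O\Big(\frac1{\log\|y\|}\Big)\quad(\|y\|\to\infty).\tag{5.4}$$

Let $\phi_\nu$ be supported in $\|y\|\le r_\nu$. Choose $N_1<N_2<\cdots$ so that, for $n\ge N_\nu$, at most $n/\nu$ indices $j$ have $h_jr_\nu>1$. Choose $d_\nu$ so that $W_n(\cdot\,;\phi_\nu)$ varies by at most $1$ over a distance $d_\nu$, for all $n<N_{\nu+1}$ and all observations.

Take $Q_\nu$ from Lemma 5 with $N=N_{\nu+1}$, $w=e^{\|y\|}\phi_\nu$, $\eta=2^{-\nu-1}$ and $d=d_\nu$. Put

$$K=cK_0+\sum_{\nu\ge1}\phi_\nu Q_\nu,$$

with $c\in[1/2,1]$ chosen so that $\int K=1$. The sum is locally finite. By (5.4) and the choice of $\eta$, the kernel has all the stated analytic properties.

For $N_\nu\le n<N_{\nu+1}$, Lemma 5 gives

$$\sup_x\hat f_n(x)\ge\tfrac12\Big\{\sup_xW_n(x;\phi_\nu)-1\Big\}.$$

By (5.2), the integral of $W_n(\cdot\,;\phi_\nu)$ over the fixed ball $\|x\|\le\rho+1$ is at least $(\beta/3-1/\nu)\int\phi_\nu$. This tends to infinity by (5.4), and (b) follows.

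(c) In the proof of Theorem 2, take $Q_\nu$ from Lemma 5 instead of Lemma 4, with $N=n_\nu$, $d=1$ and $x=L\mathbf e$. The quantity $\Gamma_n/10$ is then replaced by $(2n)^{-1}\sum_{j\in J,\,j\le n}h_j^{-m}$, which tends to infinity. The rest of the proof is unchanged, and all terms of $K_\infty$ are nonnegative. ∎

## 6. Comparison with Parzen's estimate.

For $m=1$ and $h_n=n^{-a}$ with rational $a\in(0,1/2)$, the kernel of Theorem 4(b) meets all the conditions of Parzen's theorem. So $\tilde f_n$ is uniformly consistent for every uniformly continuous $f$, while the supremum of $\hat f_n$ tends to infinity. For compactly supported kernels we can compare rates.

**THEOREM 5.** *Let $K\in\mathcal W$ have compact support, let $f$ be bounded, and let $nh_n^m\ge\log n$ for large $n$. Then*

$$E\sup_x|\tilde f_n(x)-E\tilde f_n(x)|=O\Big(\Big(\frac{\log n}{nh_n^m}\Big)^{1/2}\Big).$$

*The same bound holds for $\hat f_n$ if every $1/h_n$ is an integer.*

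PROOF. Take a Lipschitz function $\chi$ of compact support that equals one on the support of $K$. Let $g_j=h_n$ for $\tilde f_n$, and $g_j=h_j$ for $\hat f_n$. By Fourier inversion,

$$K\Big(\frac{x-X_j}{g_j}\Big)=\frac1{(2\pi)^m}\int k(u)\,e^{-iu'x/g_j}\,e^{iu'X_j/g_j}\,\chi\Big(\frac{x-X_j}{g_j}\Big)\,du.$$

For each $u$ we apply Lemma 2 with $c_j(y)=e^{iu'y/g_j}$. For $\tilde f_n$, the factor $e^{-iu'x/h_n}$ is common to all terms, and we take $\omega_j=0$. For $\hat f_n$, we take $\omega_j=1/h_j$ and $t\equiv u'x\pmod{2\pi}$, which is permitted because the $\omega_j$ are integers. The bound (2.2) does not depend on $u$, and integrating it against $|k(u)|$ completes the proof. ∎

**COROLLARY 3.** *Let $m=1$, and let $\delta_n\to0$ be any positive sequence. There is an even probability density $K\in\mathcal W$, supported in $[-1,1]$, such that for every density $f$ with bounded second derivative:*

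(a) *with $h_n=n^{-1/5}$, $E\sup|\tilde f_n-f|=O(n^{-2/5}\sqrt{\log n})$;*

(b) *with $h_n=n^{-1/5}$, $\delta_n^{-1}\sup|\hat f_n-f|\to\infty$ almost surely;*

(c) *with $h_n=1/\lceil n^{1/5}\rceil$, $E\sup|\hat f_n-f|=O(n^{-2/5}\sqrt{\log n})$.*

PROOF. Take the kernel of Theorem 4(a) for $h_n=n^{-1/5}$, which satisfies (I) by Theorem 3(d). The density $f$ is bounded and Lipschitz, so (b) holds. Since $K$ is even, the bias in (a) and (c) is $O(n^{-2/5})$ uniformly in $x$, and Theorem 5 bounds the stochastic part. ∎

By Corollary 5 of [14], the estimate in (b) has asymptotically only $5/6$ of the variance of the estimate in (a), at each point where $f>0$. Corollary 3 shows that over $\mathcal W$ this pointwise advantage has no counterpart for the uniform error. It also shows that rounding the reciprocal bandwidths restores Parzen's rate while keeping the estimate sequential.

## References

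[1] V. Bergelson, M. Boshernitzan and J. Bourgain (1994), Some results on non-linear recurrence, J. Analyse Math., Vol. 62, pp. 29–46.

[2] M. Bertrand-Retali (1978), Convergence uniforme d'un estimateur de la densité par la méthode du noyau, Rev. Roumaine Math. Pures Appl., Vol. 23, pp. 361–385.

[3] A. S. Besicovitch (1940), On the linear independence of fractional powers of integers, J. London Math. Soc., Vol. 15, pp. 3–6.

[4] H. I. Davies (1973), Strong consistency of a sequential estimator of a probability density function, Bull. Math. Statist., Vol. 15, pp. 49–54.

[5] P. Deheuvels (1974), Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité, C. R. Acad. Sci. Paris Sér. A, Vol. 278, pp. 1217–1220.

[6] U. Einmahl and D. M. Mason (2005), Uniform in bandwidth consistency of kernel-type function estimators, Ann. Statist., Vol. 33, pp. 1380–1403.

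[7] T. Klein and E. Rio (2005), Concentration around the mean for maxima of empirical processes, Ann. Probab., Vol. 33, pp. 1060–1077.

[8] M. Ledoux and M. Talagrand (1991), Probability in Banach Spaces, Springer.

[9] M. Lifshits and M. Weber (2007), On the supremum of random Dirichlet polynomials, Studia Math., Vol. 182, pp. 41–65; arXiv:math/0703691.

[10] A. Mokkadem, M. Pelletier and B. Thiam (2008), Joint behaviour of semirecursive kernel estimators of the location and of the size of the mode of a probability density function, arXiv:0801.2070.

[11] E. Parzen (1962), On estimation of a probability density function and mode, Ann. Math. Statist., Vol. 33, pp. 1065–1076.

[12] R. Salem and A. Zygmund (1954), Some properties of trigonometric series whose terms have random signs, Acta Math., Vol. 91, pp. 245–301.

[13] C. T. Wolverton and T. J. Wagner (1969), Asymptotically optimal discriminant functions for pattern classification, IEEE Trans. Information Theory, Vol. IT-15, pp. 258–265.

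[14] H. Yamato (1971), Sequential estimation of a continuous probability density function and mode, Bull. Math. Statist., Vol. 14, No. 3–4, pp. 1–12.
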